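\documentclass[12pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{JL}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{\bf A distributional Johnson--Lindenstrauss lemma with optimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Popescu and Zhou observed that a random projection preserves the distribution of the inner product of two independent random vectors, and left open the case of $p$ vectors. We solve this problem for vectors $X_1,\dots,X_p\in\R^n$ with independent subgaussian entries. If $S:\R^n\to\R^m$ is a subgaussian random matrix, the arrays $W$ and $W^S$ of normalized inner products before and after projection can be coupled so that
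\[
\Big(\E\max_{i<j}|W^S_{ij}-W_{ij}|^4\Big)^{1/4}\le C\sqrt{\frac pm+\frac pn}.
\]
For $3\le p\le m\le n/2$, no map into $\R^m$ chosen independently of the data, linear or not, does better by more than a constant factor. The optimal dimension for accuracy $\varepsilon$ is therefore of order $p/\varepsilon^2$, with no logarithmic factor. In particular, the off-diagonal part of a Wishart matrix can be coupled with independent Gaussians, with all entries close at once, as soon as $n\gg p$. The proof rests on a product-CLT in the maximum norm, obtained by steering a martingale coupling with a potential from discrepancy theory.
\end{abstract}

{\small\textbf{\textit{Keywords:}} Johnson--Lindenstrauss lemma; random projection; invariance principle; Gram matrix; Gaussian coupling; discrepancy}

\section{Introduction}

Many procedures in data analysis see a sample only through its pairwise inner products. Random projection is the standard way to lower the dimension before running them, and its usual justification is the following form of a result from \cite{JL}.

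\begin{JL}[Johnson and Lindenstrauss]
Let $u_1,\dots,u_p$ be unit vectors in $\R^n$, let $m\ge\log p$, and let $S$ be an $m\times n$ standard Gaussian matrix. With high probability,
\[
\max_{i<j}\Big|\tfrac1m\langle Su_i,Su_j\rangle-\langle u_i,u_j\rangle\Big|\le C\sqrt{\frac{\log p}{m}}.
\]
\end{JL}

Suppose now that the data $X_1,\dots,X_p$ are independent, with independent entries of mean zero and variance one. Their angles differ from a right angle by about $n^{-1/2}$, so for $m\le n$ the error in the lemma exceeds the quantities to be preserved. At the correct scale, the inner products before and after projection are
\begin{equation}\label{eq:arrays}
W_{ij}=\frac{\langle X_i,X_j\rangle}{\sqrt n},\qquad
W^S_{ij}=\frac{\langle SX_i,SX_j\rangle}{\sqrt{m^2n+mn^2}},\qquad i\ne j.
\end{equation}
When $m\ll n$, the variables $W_{12}$ and $W_{12}^S$ are almost uncorrelated. Duan, Popescu and Zhou \cite{DPZ} found that they nevertheless have almost the same distribution, and gave the bound $O(m^{-1/2}+n^{-1/2})$ on the Kolmogorov distance. They close by pointing out that the classical lemma treats $p$ vectors at a cost of $\log p$, while their result treats two.

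The classical lemma controls every pair simultaneously. Its distributional counterpart should do the same, with the freedom to choose the coupling. For random vectors or arrays $U,V$, we therefore put
\[
\cD_q(U,V)=\inf\big(\E|U'-V'|_\infty^q\big)^{1/q},
\]
where the infimum is over all couplings $(U',V')$ of their laws and $|\cdot|_\infty$ is the largest absolute entry. If $\cD_q(W^S,W)$ is small, then every statistic that is $1$-Lipschitz for $|\cdot|_\infty$ has nearly the same law before and after projection. Examples are order statistics, nearest neighbor similarities and the merge heights of single linkage clustering.

We determine the dimension this requires. The contributions are the following.
\begin{enumerate}
\item We prove $\cD_4(W^S,W)\le C\sqrt{p/m+p/n}$ for all subgaussian entries, including discrete ones. The bound comes from a theorem for arbitrary deterministic projections.
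\item We prove a matching lower bound for all maps chosen independently of the data, including nonlinear ones. Thus the $\log p$ of the classical lemma must be replaced by $p$.
\item We prove a vector product-CLT in the maximum norm, without the factor $\sqrt{\log p}$ that a union bound over the coordinates would cost.
\end{enumerate}

Section~\ref{sec:main} states the theorems. Section~\ref{sec:mart} constructs the martingale coupling, and Section~\ref{sec:product} derives the product-CLT from it. Section~\ref{sec:proj} proves the upper and lower bounds for random projection.

\subsection{Brief review of Gaussian approximation for Gram matrices}

For Gaussian data, the normalized Wishart matrix approaches a Gaussian matrix in total variation exactly when $n\gg p^3$ \cite{BDER,JiangLi}. Bubeck and Ganguly \cite{BG} extended this to log-concave entries, up to logarithms. Bounds of order $\sqrt{p^3/n}$ in Euclidean Wasserstein distances are known for more general entries \cite{FK,Mik}. They make a typical entry of the error small when $n\gg p$, but they control the largest entry only when $n\gg p^3$. Central limit theorems over rectangles \cite{CCK,CCKK} need only a polylogarithmic dimension, but they do not couple the arrays.

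For Gaussian data, the Bartlett decomposition gives an entrywise coupling with error $O(\sqrt{p\log p/n})$. The closest work we know concerns points on a sphere. Improving on \cite{LMSY}, Bangachev and Bresler \cite{BB} placed the graph obtained by thresholding the inner products between two Erd\H{o}s--R\'enyi graphs. At constant edge density their error is $\sqrt{p/n}$ times a power of a logarithm. To our knowledge, the bound without logarithms is new even for Gaussian data.

The classical lemma is optimal for random linear maps \cite{JW,KMN} and for nonlinear embeddings \cite{LN}. Jain \cite{Jain} recently sharpened its dimension bound by an adaptive random walk. These results concern fixed vectors.

Our proofs borrow several ideas. Comparing a sum with a Gaussian through a martingale embedding is the method of Eldan, Mikulincer and Zhai \cite{EMZ}, and Lindeberg swapping in a transport distance was used by Zhai \cite{Zhai}. The removal of the logarithm is modeled on Spencer's theorem \cite{Spencer} and its proof by a controlled walk \cite{LM}. Our potential is of the barrier type introduced in \cite{BSS} and applied to discrepancy in \cite{PV}. The lower bound starts from the signed triangle statistic of \cite{BDER}.

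\section{Main theorems}\label{sec:main}

We write $\|\xi\|_s$ for the $L^s$ norm, $|x|$ and $|x|_s$ for the Euclidean and $\ell_s$ norms, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. Fix $K\ge1$. A random variable $\xi$ is \emph{$K$-standard} if
\[
\E\xi=0,\qquad \E\xi^2=1,\qquad \|\xi\|_s\le K\sqrt s\quad\text{for all }s\ge1 .
\]
The constants $C,c>0$ depend only on $K$ and may change from line to line. Entries are never required to be identically distributed.

\begin{theorem}[Product-CLT in the maximum norm]\label{thm:product}
Let $d\ge2$ and $q=4+\log d$. Suppose that all entries of $x\in\R^n$ and $Z\in\R^{n\times d}$ are independent and $K$-standard. Let $M$ be a deterministic $n\times n$ matrix, and let $Y_1,\dots,Y_n\in\R^d$ be the rows of $Y=MZ$. On an extension of the probability space there is $G\sim\cN(0,I_d)$, independent of $Z$, such that
\[
\bigg\|\,\Big|\sum_{k=1}^n x_kY_k-\|M\|_F\,G\Big|_\infty\bigg\|_q\le C\sqrt d\,\|M\| .
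\]
\end{theorem}

As in \cite{DPZ}, the factors $Y_k$ depend on one another. Since $G$ is independent of $Z$, the theorem can be applied to one data vector after another.

\begin{theorem}[Gram matrix CLT]\label{thm:gram}
Let $p\ge2$ and $q=4+\log p$. Suppose that all entries of $X_1,\dots,X_p\in\R^n$ are independent and $K$-standard. For every deterministic $n\times n$ matrix $M$ there are independent standard Gaussians $(G_{ij})_{i<j}$, on an extension of the probability space, such that
\[
\Big\|\max_{i<j}\big|X_j^TMX_i-\|M\|_F\,G_{ij}\big|\Big\|_q\le C\sqrt p\,\|M\| .
\]
\end{theorem}

\begin{remark}
(i) With $M=S^TS$, the theorem applies to any projection, whether sparse, structured or deterministic. After division by $\|M\|_F$, the error is small once the stable rank $\|M\|_F^2/\|M\|^2$ is much larger than $p$.

(ii) Take $M=I$ and $\varepsilon=C\sqrt{p/n}$. By Markov's inequality, with probability at least $1-1/p$,
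\[
\{ij:G_{ij}>t+\varepsilon\}\subseteq\{ij:W_{ij}>t\}\subseteq\{ij:G_{ij}>t-\varepsilon\}\qquad\text{for all }t\in\R.
\]
For dense graphs this is a sandwich of the kind found in \cite{BB}. It has no logarithmic loss, and it also holds on the discrete cube.
\end{remark}

\begin{theorem}[Invariance principle for $p$ vectors]\label{thm:upper}
Let $X_1,\dots,X_p$ be as in Theorem~\ref{thm:gram}. Let $S$ be an $m\times n$ matrix with independent $K$-standard entries, independent of the data. Let $\mathbf G=(G_{ij})_{i<j}$ have independent standard Gaussian entries. Then
\[
\cD_4(W^S,\mathbf G)\le C\sqrt{\frac pm+\frac pn},\qquad
\cD_4(W^S,W)\le C\sqrt{\frac pm+\frac pn}.
\]
\end{theorem}

\begin{theorem}[Optimality among all maps]\label{thm:lower}
Let $X_1,\dots,X_p$ be as in Theorem~\ref{thm:gram}, and identically distributed. Assume $3\le p\le n$ and $m\le n/2$. Let $f:\R^n\to\R^m$ be any measurable map, possibly random but independent of the data, and put $W^f_{ij}=\langle f(X_i),f(X_j)\rangle$ for $i\neq j$. Then
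\begin{equation}\label{eq:lower}
\cD_4(W^f,W)\ge c\min\Big(1,\sqrt{\frac pm}\Big).
\end{equation}
Moreover, for random vectors $u_1,\dots,u_p\in\R^m$ with an arbitrary joint law,
\begin{equation}\label{eq:rank}
\cD_4\big((\langle u_i,u_j\rangle)_{i\ne j},W\big)^2\ge1-Cm/p .
\end{equation}
\end{theorem}

Together, the last two theorems give
\[
c\sqrt{p/m}\le\inf_f\cD_4(W^f,W)\le\cD_4(W^S,W)\le C\sqrt{p/m}\qquad(3\le p\le m\le n/2).
\]
By \eqref{eq:rank}, a dimension of order $p$ is needed even if the map may depend on the whole sample.

\section{A martingale coupling without logarithmic loss}\label{sec:mart}

In this section and the next, $d\ge2$ and $q=4+\log d$. We use two facts without comment. For $s\ge q$, the $L^s$ norm of a maximum of $d$ variables is at most $d^{1/q}\le3$ times the largest of their norms. Any fixed power of $q$ is at most a constant times any fixed positive power of $d$.

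We also use Burkholder's inequalities \cite{Burk}. For $s\ge2$ and a continuous $L^2$-bounded martingale $N$ starting at zero, each of $\|N_\infty\|_s$ and $\|\langle N\rangle_\infty^{1/2}\|_s$ is at most $Cs$ times the other.

The idea is to run two martingales side by side and rank the coordinates by their current error. A triangular choice of square roots slows down the coordinates with the largest errors, at the expense of the others.

\subsection{Square roots adapted to a ranking}

For a symmetric $d\times d$ matrix $E$ with rows $E_i$, define the norm
\[
[E]=d^{1/4}\max_i|E_i|_4+d^{-1/8}\|E\|.
\]
For $A\succeq0$ and $\Lambda\succeq\lambda I$ with $\lambda>0$, put
\begin{equation}\label{eq:kappa}
\alpha=\frac{[A-\Lambda]^2}{\lambda},\qquad \beta=\max_i(A_{ii}+\Lambda_{ii}),\qquad
\kappa=\min\big(\alpha,\sqrt{\alpha\beta}\big).
\end{equation}

\begin{lemma}\label{lem:roots}
For every permutation $r$ of $\{1,\dots,d\}$ there are $d\times d$ matrices $P,Q$, Borel functions of $(A,\Lambda)$, with $PP^T=A$ and $QQ^T=\Lambda$, such that $H=(P-Q)(P-Q)^T$ satisfies
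\begin{equation}\label{eq:H}
H_{ii}\le C\kappa\Big(\frac{r(i)}d\Big)^{1/4}\quad(1\le i\le d),\qquad \|H\|\le C\kappa\,d^{3/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E=A-\Lambda$. Define $F_{ij}=E_{ij}$ if $r(j)<r(i)$, $F_{ii}=E_{ii}/2$, and $F_{ij}=0$ otherwise. Then $F+F^T=E$. Solve
\[
Q_s'=F\,(Q_s^T)^{-1},\qquad Q_0=\Lambda^{1/2}.
\]
Along the solution $(Q_sQ_s^T)'=E$, so $Q_sQ_s^T=(1-s)\Lambda+sA$ and $\|Q_s^{-1}\|\le((1-s)\lambda)^{-1/2}$. Hence the solution exists on $[0,1)$ and has a limit $P$ at $s=1$. With $Q=Q_0$ we have $P-Q=F\int_0^1(Q_s^T)^{-1}ds$, and therefore
\[
H\preceq \frac4\lambda FF^T .
\]

Row $i$ of $F$ has at most $r(i)$ nonzero entries, so its squared length is at most $\sqrt{r(i)}\,|E_i|_4^2$. By repeated halving, the off-diagonal part of $F$ is a sum of $\lceil\log_2d\rceil$ matrices, each made of submatrices of $E$ on disjoint rows and disjoint columns. Thus $\|F\|\le Cq\|E\|$. It follows that
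\[
H_{ii}\le4\alpha\sqrt{r(i)/d},\qquad \|H\|\le Cq^2d^{1/4}\alpha\le C\sqrt d\,\alpha .
\]
This proves \eqref{eq:H} with $\alpha$ in place of $\kappa$. Also $H\preceq2(A+\Lambda)$, so $H_{ii}\le2\beta$ and $\|H\|\le2d\beta$. Taking geometric means proves \eqref{eq:H} with $\sqrt{\alpha\beta}$ in place of $\kappa$.
\end{proof}

\subsection{The coupling}

\begin{proposition}\label{prop:mart}
Let $(U_t)_{t\ge0}$ be a continuous $L^2$-bounded martingale in $\R^d$ with $U_0=0$ and $d\langle U\rangle_t=A_t\,dt$. Let $\Lambda_t\succeq\lambda_tI$ be deterministic and integrable, with $\lambda_t>0$. Define $\kappa_t$ from $(A_t,\Lambda_t,\lambda_t)$ by \eqref{eq:kappa}. Then
\[
\cD_q\Big(U_\infty,\ \cN\Big(0,\int_0^\infty\Lambda_t\,dt\Big)\Big)\le C\,\Big\|\int_0^\infty\kappa_t\,dt\Big\|_q^{1/2}.
\]
\end{proposition}

\begin{proof}
\emph{The potential.} Fix $a>0$. For $z\in\R^d$ let
\[
\Phi(z)=\min_{u>|z|_\infty}\Big\{u+\frac{a^4}{3d}\sum_{i=1}^d\big((u-z_i)^{-3}+(u+z_i)^{-3}\big)\Big\}.
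\]
Then $|z|_\infty\le\Phi(z)$, and the choice $u=a$ gives $\Phi(0)\le2a$. The minimizer $u(z)$ is unique, and it is smooth by the implicit function theorem. Put
\[
w_i^\pm=\frac{a^4}{d}\big(u(z)\mp z_i\big)^{-4},\qquad w_i=w_i^++w_i^- .
\]
The first order condition says that $\sum_iw_i=1$. The expression in braces, with $u$ frozen at $u(z)$, touches $\Phi$ from above at $z$. Since $(u(z)\mp z_i)^{-1}=(dw_i^\pm)^{1/4}/a$, we obtain
\begin{equation}\label{eq:Phi}
|\partial_i\Phi|=|w_i^+-w_i^-|\le w_i,\qquad
\nabla^2\Phi\preceq\frac4a\diag\big(w_i(dw_i)^{1/4}\big).
\end{equation}

\emph{The construction.} We build a martingale $V$ with $V_0=0$, and write $z_t=U_t-V_t$. At time zero, choose a permutation $r$ that ranks the weights $w_i(z_0)$ in decreasing order. Keep it until some weight has doubled, then rank again, and continue in this way. At all times,
\begin{equation}\label{eq:rankw}
w_i(z_t)\le2/r(i).
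\end{equation}
Between two rankings, take $P_t,Q_t$ from Lemma~\ref{lem:roots}. With an independent Brownian motion $B'$ and the pseudoinverse $P_t^+$, set
\[
dB_t=P_t^+\,dU_t+(I-P_t^+P_t)\,dB_t',\qquad dV_t=Q_t\,dB_t .
\]
Then $d\langle B\rangle_t=I\,dt$ and $dU_t=P_t\,dB_t$. Hence $d\langle z\rangle_t=H_t\,dt$, where $H_t$ satisfies \eqref{eq:H}.

Since $H_t\preceq2(A_t+\Lambda_t)$, the values of $z$ at the ranking times form an $L^2$-bounded martingale, and so they converge. The weights are positive and continuous in $z$. Thus only finitely many rankings occur almost surely, and $V$ is defined for all times. Its bracket $\int_0^t\Lambda_s\,ds$ is deterministic, so $V_\infty$ has the required Gaussian law.

\emph{The estimate.} By \eqref{eq:H}, \eqref{eq:Phi} and \eqref{eq:rankw},
\[
\tr\big(\nabla^2\Phi(z_t)H_t\big)\le\frac{C\kappa_t}{a}\sum_iw_i\Big(\frac{2d}{r(i)}\Big)^{1/4}\Big(\frac{r(i)}d\Big)^{1/4}\le\frac{C\kappa_t}{a}.
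\]
Next write $\nabla\Phi(z_t)=v+v'$, where $v$ keeps the coordinates with $r(i)\le d^{4/5}$. Then $|v|_1\le1$ and $|v'|^2\le2d^{-4/5}$. The two bounds in \eqref{eq:H} give
\[
v^TH_tv\le\Big(\sum_i|v_i|\sqrt{(H_t)_{ii}}\Big)^2\le C\kappa_td^{-1/20},\qquad
v'^TH_tv'\le C\kappa_td^{3/4-4/5}=C\kappa_td^{-1/20}.
\]
Put $\mathcal K=\int_0^\infty\kappa_t\,dt$. In It\^o's formula for $\Phi(z_t)$, the total drift is at most $C\mathcal K/a$, and the martingale part has bracket at most $Cd^{-1/20}\mathcal K$. Burkholder's inequality yields
\[
\big\||z_\infty|_\infty\big\|_q\le 2a+\frac Ca\|\mathcal K\|_q+Cq\,d^{-1/40}\|\mathcal K\|_q^{1/2}.
\]
Optimizing over $a$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:product}}\label{sec:product}

We first estimate the norm $[\,\cdot\,]$ for weighted sums of the matrices $Y_kY_k^T$. Skorokhod embedding then handles sums that are short or that contain a large Gaussian part. Long sums of random signs are handled by swapping blocks, and they supply the Gaussian part in the general case.

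By scaling, assume $\|M\|\le1$; the goal is an error of $C\sqrt d$. Let $M_k$ be the rows of $M$, written as column vectors, and let $\pi_k=|M_k|^2\le1$. The lemmas below hold for every such $M$, so they also apply to any subset of the rows. In this section $G$ denotes a standard Gaussian vector in $\R^d$ independent of everything else.

For random vectors $U,V$ in $\R^d$ let
\[
\rho(U,V)=\big\|\cD_q\big(\mathrm{Law}(U\mid Z),\mathrm{Law}(V\mid Z)\big)\big\|_q .
\]
This satisfies the triangle inequality and is at most $\||U-V|_\infty\|_q$. Convolving both conditional laws with the same law does not increase it, and conditioning on further variables does not decrease it. Optimal couplings can be chosen measurably \cite[Corollary 5.22]{Villani}, so the theorem follows from
\begin{equation}\label{eq:goal}
\rho\big(Y^Tx,\|M\|_FG\big)\le C\sqrt d .
\end{equation}
We shall apply Proposition~\ref{prop:mart} conditionally on $Z$. By the inequalities of Jensen and Minkowski, it bounds the corresponding value of $\rho$ by
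\begin{equation}\label{eq:use}
C\Big(\int_0^\infty\|\kappa_t\|_q\,dt\Big)^{1/2}.
\end{equation}

\subsection{A law of large numbers for \texorpdfstring{$Y_kY_k^T$}{the second factors}}

For independent centered $\xi_k$ and $s\ge2$, symmetrization and Khintchine's inequality give
\begin{equation}\label{eq:MZ}
\Big\|\sum_k\xi_k\Big\|_s\le C\sqrt s\,\Big(\sum_k\|\xi_k\|_s^2\Big)^{1/2}.
\end{equation}
Let $N$ be deterministic and symmetric, and let $z$ have independent $K$-standard entries. The Hanson--Wright inequality \cite{RV} states that
\begin{equation}\label{eq:HW}
\p\Big(|z^TNz-\tr N|>C\big(\sqrt t\,\|N\|_F+t\|N\|\big)\Big)\le2e^{-t},\qquad t\ge0.
\end{equation}
Apply it to $z=Zu$, whose entries are $CK$-standard, for all $u$ in a $\frac14$-net of the unit sphere with at most $9^d$ points. This gives
\begin{equation}\label{eq:net}
\p\Big(\|Z^TNZ-(\tr N)I\|>C\big(\sqrt{d+t}\,\|N\|_F+(d+t)\|N\|\big)\Big)\le2e^{-t}.
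\end{equation}

\begin{lemma}\label{lem:LLN}
Let $R\ge\max(d,\|M\|_F^2)$. Let $a_1,\dots,a_n$ be independent of each other and of $Z$, with $\|a_k\|_s\le\vartheta s^{12}$ for all $s\ge1$. Then
\[
\bigg\|\Big[\sum_ka_kY_kY_k^T-\Big(\sum_k\pi_k\E a_k\Big)I\Big]\bigg\|_{2q}\le C\vartheta\sqrt{dR}.
\]
\end{lemma}

\begin{proof}
First let $N$ be deterministic and symmetric, and put $E=Z^TNZ-(\tr N)I$. We claim that
\begin{equation}\label{eq:detN}
\big\|[E]\big\|_{2q}\le C\big(\sqrt d\,\|N\|_F+d^{7/8}\|N\|\big).
\end{equation}
The term $d^{-1/8}\|E\|$ is covered by \eqref{eq:net}. The diagonal entries satisfy $\|E_{ii}\|_{2q}\le Cq\|N\|_F$ by \eqref{eq:HW}, which is also enough.

For the other entries, let $z_1,\dots,z_d$ be the columns of $Z$. Given $z_i$, we can write $E_{ij}=|Nz_i|\,\xi_j$ for $j\ne i$, with independent $CK$-standard $\xi_j$. By \eqref{eq:MZ}, conditionally on $z_i$,
\[
\Big\|\sum_{j\ne i}\xi_j^4\Big\|_q\le Cd+Cq^{5/2}\sqrt d\le Cd .
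\]
Inequality \eqref{eq:HW} for $N^2$ gives $\||Nz_i|\|_{2q}\le C(\|N\|_F+\sqrt q\,\|N\|)$. So these entries contribute at most $C\sqrt d\,(\|N\|_F+\sqrt q\,\|N\|)$, and \eqref{eq:detN} follows.

Now assume $\vartheta=1$ and take $N=M^T\diag(a_k)M$, so that $\sum_ka_kY_kY_k^T=Z^TNZ$. We have
\[
\tr N=\sum_k\pi_ka_k,\qquad \|N\|_F^2\le\sum_k\pi_ka_k^2,\qquad \|N\|^{16}\le\sum_k\pi_ka_k^{16}.
\]
The last bound is H\"older's inequality for $u^TNu=\sum_ka_k\langle M_k,u\rangle^2$, where $\sum_k\langle M_k,u\rangle^2\le1$ for unit $u$. By \eqref{eq:MZ} and $R\ge d$,
\begin{gather*}
\|\tr N-\E\tr N\|_{2q}\le Cq^{13}\sqrt R,\qquad
\big\|\|N\|_F^2\big\|_q\le CR+Cq^{25}\sqrt R\le CR,\\
\big\|\|N\|\big\|_{2q}\le Cq^{12}R^{1/16}\le Cq^{12}d^{-7/16}\sqrt R .
\end{gather*}
Apply \eqref{eq:detN} conditionally on the $a_k$, and use $[I]\le2d^{1/4}$ for the fluctuation of the trace.
\end{proof}

\subsection{Short sums and sums with a Gaussian part}

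\begin{lemma}\label{lem:sko}
Let $y\in\R^n$ be independent of $Z$, with independent centered entries satisfying $\|y_k\|_s\le2K\sqrt s$ for all $s\ge1$. Put $v=\sum_k\pi_k\E y_k^2$ and $R=\max(d,\|M\|_F^2)$.
\begin{enumerate}
\item[(a)] For every $\mu>0$, $\ \rho\big(Y^Ty+\sqrt\mu\,G,\sqrt{v+\mu}\,G\big)\le C\sqrt{dR/\mu}$.
\item[(b)] If $R\le C_0d$, then $\rho(Y^Ty,\sqrt v\,G)\le C\sqrt d$, where $C$ also depends on $C_0$.
\item[(c)] If $\|M\|_F^2\ge d$ and $y$ is standard Gaussian, then $\rho(Y^Ty,\|M\|_FG)\le C\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Skorokhod embedding, write $y_k=B_k(\tau_k)$, where the pairs $(B_k,\tau_k)$ of Brownian motions and stopping times are independent and $\E\tau_k=\E y_k^2$. Burkholder's inequality gives $\|\tau_k\|_s\le Cs^3$. Put $\theta_t=3(1+t)^{-4}$, which has integral one. Then $Y^Ty+\sqrt\mu\,G$ is the terminal value of a martingale with
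\[
A_t=\sum_k1_{\{\tau_k>t\}}Y_kY_k^T+\mu\theta_tI .
\]
Choose $\Lambda_t=\lambda_tI$ with $\lambda_t=\sum_k\pi_k\p(\tau_k>t)+\mu\theta_t$, so that $\int\lambda_t\,dt=v+\mu$. Since $1_{\{\tau_k>t\}}\le(1+\tau_k)^4\theta_t$, Lemma~\ref{lem:LLN} applies with $\vartheta=C\theta_t$. For $E_t=A_t-\Lambda_t$ it gives
\begin{equation}\label{eq:Et}
\big\|[E_t]\big\|_{2q}\le C\theta_t\sqrt{dR}.
\end{equation}

(a) We have $\kappa_t\le[E_t]^2/(\mu\theta_t)$, so $\|\kappa_t\|_q\le C\theta_t\,dR/\mu$. Now use \eqref{eq:use}.

(b) Take $\mu=d/q$. Since $\beta_t\le2\lambda_t+d^{-1/4}[E_t]$,
\[
\kappa_t\le\sqrt{\alpha_t\beta_t}\le[E_t]\Big(2+\frac{d^{-1/4}[E_t]}{\mu\theta_t}\Big)^{1/2}.
\]
By \eqref{eq:Et} and Cauchy--Schwarz, $\|\kappa_t\|_q\le C\theta_t\,d\,(2+Cq\,d^{-1/4})^{1/2}\le C\theta_t\,d$. So the distance in (a) is at most $C\sqrt d$. Removing the Gaussian of variance $\mu$ from both sides costs at most $2\sqrt\mu\,\||G|_\infty\|_q\le C\sqrt{\mu q}=C\sqrt d$.

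(c) Use instead $A_t=e^{-t}Y^TY$ and $\Lambda_t=e^{-t}RI$. Lemma~\ref{lem:LLN} with constant weights gives $\|\kappa_t\|_q\le Ce^{-t}d$.
\end{proof}

\subsection{Lindeberg swapping in blocks}

\begin{lemma}\label{lem:signs}
If $\zeta$ is uniform on $\{-1,1\}^n$ and independent of $Z$, then $\rho(Y^T\zeta,\|M\|_FG)\le C\sqrt d$.
\end{lemma}

\begin{proof}
Divide the indices into consecutive blocks $J_1,\dots,J_\ell$ such that $\sum_{k\in J_b}\pi_k\le d+1$ for all $b$, and $\sum_{k\in J_b}\pi_k\ge d$ for $b<\ell$. Put $I_b=J_1\cup\dots\cup J_b$. With independent standard Gaussians $g_k$, define
\[
T_b=\sum_{k\in I_b}g_kY_k+\sum_{k\notin I_b}\zeta_kY_k .
\]
We shall find $b_0$, depending only on $K$, such that
\begin{equation}\label{eq:step}
\rho(T_b,T_{b+1})\le C\sqrt d\;b^{-5/4}\qquad(b_0\le b<\ell).
\end{equation}
This suffices. If $\ell\le b_0$, Lemma~\ref{lem:sko}(b) already gives the result. Otherwise that lemma, applied on $I_{b_0}$ to both $\zeta$ and $g$, gives $\rho(T_0,T_{b_0})\le C\sqrt d$. The bounds \eqref{eq:step} are summable, and Lemma~\ref{lem:sko}(c) applies to $T_\ell$.

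\emph{Borrowing noise from earlier blocks.} Put $J=J_{b+1}$, $L=b^{3/4}$ and $\mu=bd/4$. Let $\Omega$ be the event
\[
\sum_{k\in I_b}Y_kY_k^T\succeq\frac{bd}2I,\qquad \sum_{k\in J}Y_kY_k^T\preceq\frac{b^{1/4}d}{4}I .
\]
Both sums have the form $Z^TNZ$ with $0\preceq N\preceq I$, so that $\|N\|_F^2\le\tr N$. The traces lie in $[bd,2bd]$ and $[0,2d]$ respectively. Apply \eqref{eq:net} with $t=c\,b^{1/4}d$, taking first $c$ small and then $b_0$ large. For $b\ge b_0$ we obtain $\p(\Omega^c)\le4\exp(-c\,b^{1/4}d)$.

By \eqref{eq:MZ}, $\||T_b-T_{b+1}|_\infty\|_{2q}\le Cq\sqrt d$. Hence the contribution of $\Omega^c$ to \eqref{eq:step} is at most
\[
Cq\sqrt d\,\exp(-c\,b^{1/4}d/q)\le C\sqrt d\;b^{-5/4}.
\]
On $\Omega$ we have $\sum_{k\in I_b}Y_kY_k^T\succeq L\sum_{k\in J}Y_kY_k^T+\mu I$. After discarding a common convolution factor, it therefore remains to bound $\rho(U,V)$ for
\[
U=\sum_{k\in J}(\zeta_k+\sqrt L\,g_k)Y_k+\sqrt\mu\,G,\qquad
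V=\sum_{k\in J}\sqrt{L+1}\,g_kY_k+\sqrt\mu\,G .
\]

\emph{Embedding a smoothed sign.} Let $\eta^2=1/(L+1)$ and $\gamma=1-\eta^2\ge\frac12$. Dropping the index $k$, put $\xi=\eta\zeta+\sqrt\gamma\,g$. Observe $y_t=t\xi+B_t$, where $B$ is an independent Brownian motion. The filtering equation \cite{LS} states that
\[
d\,\E[\xi\mid y_t]=\sigma_t\,d\widetilde B_t,\qquad \sigma_t=\mathrm{Var}(\xi\mid y_t),
\]
where $\widetilde B$ is a Brownian motion in the filtration of $y$. Since $y_t/t\to\xi$, we get $\xi=\int_0^\infty\sigma_t\,d\widetilde B_t$ and $\int_0^\infty\E\sigma_t^2\,dt=1$. This is the embedding of \cite{Eldan}.

Given $\zeta$ and $y_t$, the variable $\xi$ is Gaussian with mean $(\eta\zeta+\gamma y_t)/(1+\gamma t)$ and variance $\gamma/(1+\gamma t)$. Also $\E[\zeta\mid y_t]=\tanh\frac{\eta y_t}{1+\gamma t}$. The law of total variance gives
\[
\sigma_t=\frac1{1+t}+\frac{\eta^2}{(1+\gamma t)^2}\Big(\frac{\eta^2t}{1+t}-\tanh^2\frac{\eta y_t}{1+\gamma t}\Big).
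\]
Thus $\sigma_t\le C/(1+t)$. Since $\|y_t\|_s\le C\sqrt s\,(1+t)$, we also have $\|\sigma_t-(1+t)^{-1}\|_s\le Cs\,\eta^4(1+t)^{-2}$. Consequently
\begin{equation}\label{eq:sigma}
\big\|(L+1)(\sigma_t^2-\E\sigma_t^2)\big\|_s\le\frac{Cs}{L(1+t)^3}.
\end{equation}

\emph{Comparing $U$ and $V$.} Embed each summand independently, and let $\lambda_t=\mu(1+t)^{-2}$. Then $U$ and $V$ correspond to
\[
A_t=(L+1)\sum_{k\in J}\sigma_{k,t}^2Y_kY_k^T+\lambda_tI,\qquad
\Lambda_t=(L+1)\,\E\sigma_t^2\sum_{k\in J}Y_kY_k^T+\lambda_tI ,
\]
and $\Lambda_t$ is deterministic given $Z$. By \eqref{eq:sigma} and Lemma~\ref{lem:LLN} with $R=d+1$,
\[
\big\|[A_t-\Lambda_t]\big\|_{2q}\le\frac{Cd}{L(1+t)^3}.
\]
So \eqref{eq:use} gives $\rho(U,V)^2\le Cd^2/(L^2\mu)\le Cd\,b^{-5/2}$, which proves \eqref{eq:step}.
\end{proof}

\subsection{General entries}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Let $R=\|M\|_F^2$. If $R\le d$, then \eqref{eq:goal} is Lemma~\ref{lem:sko}(b). Assume $R>d$.

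We extract a random sign from each entry, a standard device (see \cite{AGKW}). Let $x'$ be an independent copy of $x$. For a constant $C_1$, set
\[
(y_k,\delta_k)=\begin{cases}\big(\frac12(x_k+x_k'),\ \frac12|x_k-x_k'|\big)&\text{if }|x_k-x_k'|\le2C_1,\\[2pt] (x_k,\ 0)&\text{otherwise.}\end{cases}
\]
With independent signs $\zeta_k$, the vector $(y_k+\delta_k\zeta_k)_k$ has the law of $x$, because $x_k$ and $x_k'$ are exchangeable. In particular $\E y_k=0$ and $\E y_k^2+\E\delta_k^2=1$. Moreover $\|y_k\|_s\le2K\sqrt s$ and $\delta_k\le C_1$. Choose $C_1=C_1(K)$ so that $\E\delta_k^2\ge\frac14$.

Condition on $(y,\delta)$ and apply Lemma~\ref{lem:signs} to the matrix $\diag(\delta_k)M/C_1$. With $R_\delta=\sum_k\pi_k\delta_k^2$, this gives
\[
\rho\big(Y^Tx,\ Y^Ty+\sqrt{R_\delta}\,G\big)\le C\sqrt d .
\]
Let $\mu=\E R_\delta\ge R/4$. By \eqref{eq:MZ},
\[
\big\|\sqrt{R_\delta}-\sqrt\mu\big\|_q\le\|R_\delta-\mu\|_q/\sqrt\mu\le C\sqrt q .
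\]
So replacing $R_\delta$ by $\mu$ costs at most $Cq\le C\sqrt d$. Finally, Lemma~\ref{lem:sko}(a) gives $\rho(Y^Ty+\sqrt\mu\,G,\sqrt R\,G)\le C\sqrt d$. Adding the three errors proves \eqref{eq:goal}.
\end{proof}

\section{Random projection}\label{sec:proj}

\subsection{Random matrices preserve the law of all inner products}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
Fix $j\in\{2,\dots,p\}$. Apply Theorem~\ref{thm:product} with $d=p$ and $x=X_j$. For $Z$ take the columns $X_1,\dots,X_{j-1}$, completed by independent Gaussian columns, and keep only the first $j-1$ coordinates of the result. We obtain a standard Gaussian vector $G^{(j)}=(G_{ij})_{i<j}$, independent of $X_1,\dots,X_{j-1}$, with
\[
\Big\|\max_{i:\,i<j}\big|X_j^TMX_i-\|M\|_FG_{ij}\big|\Big\|_q\le C\sqrt p\,\|M\| .
\]

Realize $G^{(j)}$ as a function of $(X_1,\dots,X_j,\omega_j)$, where the $\omega_j$ are independent auxiliary uniform variables. Given $(X_i,\omega_i)_{i<j}$, the earlier vectors $G^{(i)}$ are determined, while $G^{(j)}$ is still standard Gaussian. Hence all the $G_{ij}$ are independent. Taking the maximum over $j$ costs a factor $p^{1/q}\le3$.
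\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $M=S^TS$ and $a=\sqrt{m^2n+mn^2}$. We first check that
\begin{equation}\label{eq:S}
\big\|\|M\|\big\|_4\le C(m+n),\qquad \big\|\|M\|_F-a\big\|_4\le C(m+n).
\end{equation}
Both statements are unchanged by transposing $S$, so assume $m\le n$. The first follows from \eqref{eq:net} with $Z=S^T$ and $N=I$.

For the second, let $s_1,\dots,s_m$ be the rows of $S$, so that $\|M\|_F^2=\sum_{k,l}\langle s_k,s_l\rangle^2$. By \eqref{eq:MZ}, $\||s_k|^2-n\|_8\le C\sqrt n$. Using this, and \eqref{eq:MZ} again conditionally on $s_k$, we get
\[
\big\||s_k|^4-n^2\big\|_4\le Cn^{3/2},\qquad
\Big\|\sum_{l\ne k}\langle s_k,s_l\rangle^2-mn\Big\|_4\le Cn\sqrt m .
\]
Summing over $k$ gives $\|\|M\|_F^2-a^2\|_4\le Cn^2\sqrt m$. Dividing by $a\ge n\sqrt m$ proves \eqref{eq:S}.

Now apply Theorem~\ref{thm:gram} conditionally on $S$. The resulting array $\mathbf G$ is independent of $S$, and $\||\mathbf G|_\infty\|_4\le C\sqrt p$. Hence
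\[
\cD_4(W^S,\mathbf G)\le\frac{C\sqrt p}{a}\Big(\big\|\|M\|\big\|_4+\big\|\|M\|_F-a\big\|_4\Big)
\le\frac{C\sqrt p\,(m+n)}{a}=C\sqrt{\frac pm+\frac pn}.
\]
Theorem~\ref{thm:gram} with $M=I$ gives $\cD_4(W,\mathbf G)\le C\sqrt{p/n}$. The triangle inequality finishes the proof.
\end{proof}

\subsection{No map does better}

For independent and identically distributed vectors in $\R^m$, the product of the three normalized inner products around a triangle has mean at least $m^{-1/2}$. For the data this mean is $n^{-1/2}$. To turn the gap into a bound on the distance, we must first remove the directions in which $f(X_i)$ has a large second moment.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Regard all arrays as symmetric $p\times p$ matrices with zero diagonal. Deleting the diagonal of a matrix at most doubles its norm. Since $p\le n$, inequality \eqref{eq:net} therefore gives
\begin{equation}\label{eq:Wop}
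\big\|\|W\|\big\|_4\le C\sqrt p .
\end{equation}

Consider a coupling in which $\Delta=W^f-W$ satisfies $\||\Delta|_\infty\|_4\le\varepsilon$, where $\varepsilon>0$ is less than a small constant. We must show that $\varepsilon\ge c\sqrt{p/m}$. After extending the space, $W^f_{ij}=\langle u_i,u_j\rangle$, where the $u_i$ are independent and identically distributed given $f$. Nothing is assumed about their dependence on $W$. Note that $\|W^f_{12}\|_4\le C$ and $\|W^f_{12}\|_2\ge1-\varepsilon$.

Let $\Sigma=\E[u_1u_1^T\mid f]$, with eigenvalues $\nu_1,\dots,\nu_m$. This matrix is almost surely finite, because the vectors $v$ with $\E[\langle u_1,v\rangle^2\mid f]<\infty$ form a subspace that contains $u_2$, and hence $u_1$, almost surely. We have
\[
\E\sum_l\nu_l^2=\E(W_{12}^f)^2,\qquad h:=u_1^T\Sigma u_1=\E\big[(W^f_{12})^2\mid f,u_1\big],\qquad \|h\|_2\le C .
\]

\emph{Step 1: large eigenvalues carry little mass.} Put $\tau=4/(\varepsilon\sqrt p)$, and let $\Pi$ be the spectral projection of $\Sigma$ for $(\tau,\infty)$. Let $\widetilde H$ be the full Gram matrix of $\Pi u_1,\dots,\Pi u_p$, and let $H$ be its off-diagonal part. Then
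\[
s:=\E\sum_{\nu_l>\tau}\nu_l^2=\E H_{12}^2=\E H_{12}W^f_{12},\qquad
\E\tr\widetilde H\le\frac{ps}\tau,\qquad \|\tr\widetilde H\|_2\le\frac{p\|h\|_2}\tau .
\]
Since $\widetilde H\succeq0$ and $W$ has zero diagonal,
\[
\tr(WH)\le\|W\|\tr\widetilde H\le\Big(\frac{\sqrt p}\varepsilon+\frac{\varepsilon\|W\|^2}{\sqrt p}\Big)\tr\widetilde H .
\]
Using \eqref{eq:Wop} and Cauchy--Schwarz, we find
\[
p(p-1)s=\E\tr(WH)+\E\tr(\Delta H)\le\tfrac14p^2s+Cp^2\varepsilon^2+p^2\varepsilon\sqrt s .
\]
Hence $s\le C\varepsilon^2$. Put $T=\E\sum_{\nu_l\le\tau}\nu_l^3$. For small $\varepsilon$, H\"older's inequality now gives
\begin{equation}\label{eq:T}
T\ge\frac1{\sqrt m}\Big(\E\sum_{\nu_l\le\tau}\nu_l^2\Big)^{3/2}\ge\frac{((1-\varepsilon)^2-s)^{3/2}}{\sqrt m}\ge\frac{0.9}{\sqrt m}.
\end{equation}

\emph{Step 2: counting triangles.} Let $V=W^f-H$, so that $V_{ij}=u_i^T(I-\Pi)u_j$ for $i\ne j$. By independence,
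\[
\E\tr(VW^fW^f)=p(p-1)(p-2)\,T,\qquad \E\tr(W^3)=p(p-1)(p-2)\,n^{-1/2}.
\]
On the other hand,
\begin{equation}\label{eq:tel}
\tr(VW^fW^f)-\tr(W^3)=\tr(VW^f\Delta)+\tr(V\Delta W)+\tr\big((\Delta-H)W^2\big).
\end{equation}
The last two terms are at most $\|V\|_F\|\Delta\|_F\|W\|$ and $\sqrt p\,\|\Delta-H\|_F\|W\|^2$. We have
\[
\big\|\|V\|_F\big\|_2\le Cp,\qquad \big\|\|\Delta\|_F\big\|_4\le p\varepsilon,\qquad \big\|\|H\|_F\big\|_2\le Cp\varepsilon .
\]
With \eqref{eq:Wop}, both terms therefore have expectation at most $C\varepsilon p^{5/2}$.

The first term on the right of \eqref{eq:tel} involves only the off-diagonal entries
\[
(VW^f)_{ij}=\sum_{k\ne i,j}V_{ik}W^f_{kj}.
\]
Given $(f,u_i,u_j)$, the summands are independent with common mean $u_i^T(I-\Pi)\Sigma u_j$. This mean has second moment $\E\sum_{\nu_l\le\tau}\nu_l^4\le\tau T$. Conditioning on $(f,u_k)$ shows that each summand has second moment at most $\E h^2$. Thus
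\[
\|(VW^f)_{ij}\|_2\le p\sqrt{\tau T}+C\sqrt p,\qquad
\E\tr(VW^f\Delta)\le\varepsilon p^3\sqrt{\tau T}+C\varepsilon p^{5/2}.
\]

Take expectations in \eqref{eq:tel}. Since $p\ge3$ and $\varepsilon^2\tau=4\varepsilon/\sqrt p$,
\[
T-\frac1{\sqrt n}\le C\varepsilon\sqrt{\tau T}+\frac{C\varepsilon}{\sqrt p}\le\frac T{10}+\frac{C\varepsilon}{\sqrt p}.
\]
By \eqref{eq:T} and $n\ge2m$, we get $(0.81-2^{-1/2})/\sqrt m\le C\varepsilon/\sqrt p$. This proves \eqref{eq:lower}.

\emph{Step 3: arbitrary vectors.} Let $I=\{1,\dots,\lfloor p/2\rfloor\}$ and let $J$ be its complement. The block $(\langle u_i,u_j\rangle)_{i\in I,j\in J}$ has rank at most $m$. So its squared Frobenius distance from the block $W_{IJ}$ is at least $\|W_{IJ}\|_F^2-m\|W\|^2$. By \eqref{eq:Wop}, this has expectation at least $|I||J|-Cmp$ under any coupling. Dividing by $|I||J|$ proves \eqref{eq:rank}.
\end{proof}

\subsection{Discussion and open questions}

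The diagonal is left out of \eqref{eq:arrays} because its law is not invariant in general. For symmetric $M$ and identically distributed entries, the variance of $x^TMx$ is
\[
2\|M\|_F^2+(\E x_1^4-3)\sum_kM_{kk}^2 .
\]
The sum $\sum_kM_{kk}^2$ equals $\|M\|_F^2$ for $M=I$, but it is negligible in comparison for $M=S^TS$ with $m\ll n$.

Theorem~\ref{thm:gram} shows that the randomness of the projection is not essential for these data. Any orthogonal projection of rank $m$, suitably scaled, attains the optimal order. Randomness should matter when the coordinates of each $X_i$ are dependent, and it would be interesting to know for which isotropic laws Theorem~\ref{thm:upper} remains true. We also do not know how many moments of the entries are really needed.

The other problem raised in \cite{DPZ}, concerning data vectors that depend on each other, is not treated here. For our approach, the first step would be a version of Proposition~\ref{prop:mart} that does not require a lower bound on the covariance.

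\end{document}
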